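# A Short Proof of the Moment Criteria for Blind Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the basic identification theorem of T. Chen and R. Chen: if the sources have nonzero third moments and zero mixed third moments, then a nonsingular mixture with zero mixed third moments is a scaled permutation of them. The proof uses only the fact that a nonsingular matrix has zero kernel. The same argument gives their fourth order criterion for two sources, under their two nondegeneracy conditions. Their stability theorem is false as printed, and we prove a corrected form in which stability requires a small learning rate.

**Key words and phrases:** Blind Identification, Higher Order Moments, Diagonal Tensors, Stability.

## 1 Introduction

In blind identification one observes a mixture

$$x=AS, \tag{1}$$

where neither the source vector $S\in\mathbf R^n$ nor the nonsingular matrix $A$ is known. A network forms $Y=Px=CS$, with $C=PA$, and adjusts $P$ until certain mixed moments of $Y$ vanish. To justify this, one must show that $C$ is then a *scaled permutation*, that is, a matrix with exactly one nonzero entry in each row and each column.

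Chen and Chen [1] state such criteria without printing proofs. We take as their main theorem the third order criterion, which is their Theorem 1 with its variants, Theorems 2–5. Their Theorem 6 is a fourth order criterion, and their Theorem 7 concerns the stability of two learning rules.

Several routes to the third order criterion are known. It follows from Kruskal's uniqueness theorem [2], which is the route taken recently in [3, Theorem 2.2]. The case of Kruskal's theorem that is needed can be proved by choosing a generic combination of tensor slices, inverting it, and matching simultaneous eigenspaces [4, Lemma 1 and Corollary 2]. Mesters and Zwiernik [5, Theorem 5.3] give a short proof by comparing Hessians of polynomials, but assume that $C$ is orthogonal. Each of these methods also yields results outside the scope of this note.

The proof below reads the hypothesis as a linear system $Cv=0$, where $v$ is the weighted entrywise product of two rows of $C$. It needs no generic choice, eigenspaces, derivatives or orthogonality, and it quotes no uniqueness theorem.

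The device of forcing an entrywise product to vanish by linear independence is not new. The closest use we know is that of Elduque and Labra [6, Section 4], who show that an evolution algebra equal to its own square has an essentially unique natural basis. A related factorization for orthogonal $2\times2$ matrices appears in [5, Example 4.2]. Our point is that this one step proves the third order criterion in every dimension, and the fourth order criterion as well.

We also treat the stability theorem. Linearized analyses of such learning rules were given by Sorouchyari [7] and Deville [8] for the recurrent Hérault–Jutten network, and by Macchi and Moreau [9] for the feedforward network. We claim no novelty for that method or for the stability threshold.

## 2 Main Results

All matrices and signals are real, and all moments that appear are assumed finite. As in the theorems of [1], there is no noise. The sources need not be independent.

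### 2.1 Model Assumptions

**Model A.** $E(s_is_ks_l)=0$ unless $i=k=l$, and $\kappa_j=E(s_j^3)\ne0$ for every $j$.

In [1] the sources are normalized so that $\kappa_j=1$.

**Model B.** A pair $U=(u_1,u_2)^t$ satisfies Model B if $E(u_1^3u_2)=E(u_1u_2^3)=0$.

For any pair $U$, put $\alpha_U=E(u_1^4)$, $\beta_U=E(u_2^4)$, $\gamma_U=E(u_1^2u_2^2)$, and

$$M_U=\begin{pmatrix}\alpha_U&3\gamma_U\\3\gamma_U&\beta_U\end{pmatrix},\qquad D_U=\det M_U=\alpha_U\beta_U-9\gamma_U^2 . \tag{2}$$

Without a subscript, $\alpha,\beta,\gamma$ refer to the output $Y$.

### 2.2 Theoretical Results

Let $C$ be an $n\times n$ matrix, let $\kappa_1,\dots,\kappa_n$ be nonzero numbers, and put

$$t_{ikl}=\sum_{j=1}^n\kappa_jc_{ij}c_{kj}c_{lj}. \tag{3}$$

**Theorem 1** *Let $C$ be nonsingular, and let $t_{ikl}=0$ whenever $i\ne k$. Then $C$ is a scaled permutation. If also $\kappa_i=t_{iii}=1$ for all $i$, then $C$ is a permutation matrix.*

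*Proof.* Fix $i\ne k$ and put $v_j=\kappa_jc_{ij}c_{kj}$. The equations $t_{ikl}=0$, $l=1,\dots,n$, say that $Cv=0$. Hence $v=0$, so no column of $C$ has two nonzero entries. Thus $C$ has at most $n$ nonzero entries. Being nonsingular, it has one in every row and every column, so it is a scaled permutation.

Under the last hypothesis, the nonzero entry of row $i$ has cube $t_{iii}=1$, and so equals $1$. ∎

With $\kappa_j=1$, this gives Theorems 1 and 2 of [1]. The other variants follow at once.

**Corollary 1** *In Theorem 1, nonsingularity may be replaced by the assumption that $t_{iii}\neq0$ for all $i$.*

*Proof.* The matrix $C$ maps $(\kappa_jc_{ij}^2)_{j=1}^n$ to $t_{iii}$ times the $i$-th unit vector. So $C$ is onto. ∎

**Corollary 2** *Let $S$ satisfy Model A, and let $Y=CS$ with $C$ nonsingular. If $E(y_iy_ky_l)=0$ whenever $i\ne k$, then $C$ is a scaled permutation.*

*Proof.* Expanding the product and using Model A gives $E(y_iy_ky_l)=t_{ikl}$. ∎

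When $n=2$, the only mixed entries up to symmetry are $t_{112}$ and $t_{122}$. Hence Corollary 1 contains Theorem 3 of [1], and Corollary 2 contains Theorems 4 and 5.

In Theorems 3 and 5 of [1], the vanishing conditions are meant for distinct indices. Theorem 5 must also be read with Model A and with $C$ nonsingular. Otherwise independent symmetric sources, or $C=0$, would contradict it.

The next result is Theorem 6 of [1].

**Theorem 2** *Let both $S$ and $Y=CS$ satisfy Model B. If $c_{11}^2c_{22}^2\ne c_{12}^2c_{21}^2$ and $D_Y\ne0$, then $C$ is a scaled permutation.*

*Proof.* The first inequality gives $\det C\ne0$. Let $(p_1,p_2)$ and $(q_1,q_2)$ be the rows of $C^{-1}$, so that $s_1=p_1y_1+p_2y_2$ and $s_2=q_1y_1+q_2y_2$. Model B for $Y$ gives

$$E(s_1^3y_1)=p_1(\alpha p_1^2+3\gamma p_2^2),\qquad E(s_1^3y_2)=p_2(3\gamma p_1^2+\beta p_2^2).$$

Multiply these by $q_1$ and $q_2$ and add. Then do the same with $s_1$ and $s_2$ exchanged. The result is

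$$0=\begin{pmatrix}E(s_1^3s_2)\\E(s_1s_2^3)\end{pmatrix}
=\begin{pmatrix}p_1^2&p_2^2\\q_1^2&q_2^2\end{pmatrix}M_Y\begin{pmatrix}p_1q_1\\p_2q_2\end{pmatrix}. \tag{4}$$

The two square matrices have the nonzero determinants $(c_{11}^2c_{22}^2-c_{12}^2c_{21}^2)/(\det C)^4$ and $D_Y$. Hence $p_1q_1=p_2q_2=0$, so no column of $C^{-1}$ has two nonzero entries. As before, $C^{-1}$ is a scaled permutation, and therefore so is $C$. ∎

These proofs use only the linearity of $E$. They therefore apply to deterministic signals too, with $E$ a time average.

### 2.3 Algorithm Analysis

Let $n=2$. The network of [1] has weights $(e,f)$ and outputs

$$y_1=x_1+ex_2,\qquad y_2=fx_1+x_2 .$$

Put $Z_1=E(y_1^3y_2)$, $Z_2=E(y_1y_2^3)$ and $\Delta=1-ef$. With a learning rate $\eta>0$, the two rules are

$$\text{ALGO-B1:}\qquad (e,f)\mapsto(e,f)-\eta\,(Z_1,Z_2), \tag{5}$$

$$\text{ALGO-B2:}\qquad (e,f)\mapsto(e,f)-\eta\,(Z_2,Z_1). \tag{6}$$

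The output is a scaled permutation of $S$ at the points

$$P_1=\Big(-\frac{a_{12}}{a_{22}},-\frac{a_{21}}{a_{11}}\Big),\qquad P_2=\Big(-\frac{a_{11}}{a_{21}},-\frac{a_{22}}{a_{12}}\Big). \tag{7}$$

Assume $D_S\ne0$. Then neither source vanishes almost surely, so $\alpha_S,\beta_S>0$. Put

$$k=(\beta_S/\alpha_S)^{1/4},\qquad S'=(ks_1+s_2,\ ks_1-s_2)^t .$$

We have $x=A'S'$ with $A'$ nonsingular. Define $P_3,P_4$ by (7) with $A'$ in place of $A$. These are the non-separating equilibria of [1], where the first coordinate of $P_4$ is printed with the wrong sign. A point whose formula has a zero denominator is omitted from all statements.

We use the standard linearization theorem [10]. A fixed point of a $C^1$ map is asymptotically stable if all eigenvalues of the derivative there have modulus less than $1$. It is unstable if some eigenvalue has modulus greater than $1$.

**Theorem 3** *Let $A$ be nonsingular, and let $S$ satisfy Model B with $D_S\ne0$. Call ALGO-B1 the matched rule if $D_S<0$, and ALGO-B2 the matched rule if $D_S>0$.*

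*(a) At one or both of $P_1,P_2$, the matched rule is asymptotically stable for all sufficiently small $\eta>0$. The other rule is unstable at $P_1$ and $P_2$ for every $\eta>0$.*

*(b) The same holds at $P_3,P_4$ with the two rules exchanged.*

*Proof.* (a) At $P_1$ or $P_2$, the output $Y$ is a scaled permutation of $S$. So $Z_1=Z_2=0$, $\Delta\ne0$, and $D_Y$ has the sign of $D_S$. Differentiation gives

$$dZ_1=3E(y_1^2y_2x_2)\,de+E(y_1^3x_1)\,df,\qquad dZ_2=E(y_2^3x_2)\,de+3E(y_1y_2^2x_1)\,df .$$

Substitute $x_1=(y_1-ey_2)/\Delta$ and $x_2=(y_2-fy_1)/\Delta$. Since $Z_1=Z_2=0$, the maps (5) and (6) have derivatives $I-(\eta/\Delta)K_1$ and $I-(\eta/\Delta)K_2$, where

$$K_1=\begin{pmatrix}3\gamma&\alpha\\\beta&3\gamma\end{pmatrix},\qquad K_2=\begin{pmatrix}\beta&3\gamma\\3\gamma&\alpha\end{pmatrix},\qquad \det K_2=-\det K_1=D_Y. \tag{8}$$

A $2\times2$ matrix with nonnegative entries has real eigenvalues with nonnegative sum. For the unmatched rule the determinant in (8) is negative, so the eigenvalues have opposite signs. The derivative then has an eigenvalue greater than $1$, and the point is unstable.

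For the matched rule the determinant is positive, so both eigenvalues are positive. Let $\lambda$ be the larger one. The point is then

$$\text{asymptotically stable if }\ \eta\lambda<2\Delta,\qquad\text{unstable if }\ \eta\lambda>2\Delta, \tag{9}$$

where the second case includes $\Delta<0$.

It remains to find a point with $\Delta>0$. The numbers $a_{11}a_{22}/\det A$ and $-a_{12}a_{21}/\det A$ add up to $1$, so one of them is positive. By (7), the corresponding point $P_1$ or $P_2$ is defined, and that number is its value of $1/\Delta$.

(b) Put $u=ks_1$, $v=s_2$, $\mu=E(u^4)=E(v^4)>0$ and $\nu=E(u^2v^2)\ge0$. The identity

$$(u\pm v)^3(u\mp v)=u^4-v^4\pm2(u^3v-uv^3)$$

shows that $S'$ satisfies Model B. Also $\alpha_{S'}=\beta_{S'}=2\mu+6\nu$ and $\gamma_{S'}=2\mu-2\nu$. Therefore

$$D_{S'}=-32\mu(\mu-3\nu),\qquad k^4D_S=(\mu+3\nu)(\mu-3\nu).$$

So $D_{S'}$ and $D_S$ have opposite signs. Now apply (a) to $x=A'S'$. ∎

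Theorem 3 differs from Theorem 7 of [1] in three ways.

1. In [1] the rules are stated with $\eta=1$. Condition (9) decides that case, except on the boundary $\lambda=2\Delta$.
2. For $D_S<0$, [1] asserts stability of ALGO-B2 at $P_3,P_4$. Only one of the two can be guaranteed.
3. The last sentence of that theorem names ALGO-B2, which contradicts the sentence before it. It should name ALGO-B1.

## 3 An Example

One example shows that the first two changes are necessary. Let $s_1,s_2$ be independent and uniform on $\{-1,1\}$, and let

$$x_1=3s_1+s_2,\qquad x_2=3s_1-s_2 .$$

Then $D_S=-8$ and $k=1$, and the matched rule is ALGO-B1.

At $P_1=(1,-1)$ the output is $(6s_1,-2s_2)$, and at $P_2=(-1,1)$ it is $(2s_2,6s_1)$. At both points $\Delta=2$, and $K_1$ has eigenvalues $3\gamma\pm\sqrt{\alpha\beta}=432\pm144$. By (9), both points are asymptotically stable for $\eta<1/144$ and unstable for $\eta>1/144$. In particular, neither is stable for $\eta=1$.

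Here $A'=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, so $P_4=(-2,-2)$, where $\Delta=-3$. By (9) applied to $S'$, ALGO-B2 is unstable at $P_4$ for every $\eta>0$.
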